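\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Purifying Interaction Effects by Cancellation:\\ A Corrected Convergence Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mass-moving algorithm of Lengerich et al.\ makes an interaction effect identifiable by repeatedly removing its weighted row and column means.
Their main theorem states that, for any weights, the unpurified mass falls from $M^0$ to $\epsilon$ within $\log_2(M^0/\epsilon)$ iterations.
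This statement is false, so it cannot be proved at its stated strength: we give a $2\times 2$ counterexample with positive weights.
We prove instead that $h\lceil\log_2(M^0/\epsilon)\rceil$ iterations suffice, where $h$ depends only on the weights.
No hypothesis is added, and the dependence on the weights cannot be removed.
The proof rests on a change of sign, after which the algorithm only transports positive and negative mass until the two cancel.
The same observation gives the exact worst case at every iteration and identifies the weights for which each pass does halve the mass.
\end{abstract}

\section{Motivation}
\label{sec:intro}

How long does it take to separate an interaction from its main effects?
In a model
\begin{equation}
Y\approx f_0+f_1(X_1)+f_2(X_2)+f_3(X_1,X_2),
\end{equation}
the functional ANOVA (fANOVA) fixes the separation by requiring $f_3$ to have mean zero given either feature, under a density $w$ \citep{hooker}.
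When $f_3$ is a table, Lengerich, Tan, Chang, Hooker and Caruana \citep{lengerich} compute it by alternately moving the row means and the column means into the main effects.
They measure progress by the unpurified mass $M^t$, the weighted sum of the absolute row and column means after $t$ iterations.
Their Theorem~2 asserts that for every table, every $w$ and every $\epsilon>0$,
\begin{equation}
M^t\le\epsilon\qquad\text{for all } t\ge\log_2(M^0/\epsilon).
\label{eq:claim}
\end{equation}
A small example shows both why this fails and what should replace it.

\subsection{Correlated Boolean Variables}
\label{sec:example}

Take two unbiased Boolean features which agree with probability $0.9$:
\[
w=\begin{pmatrix}0.45&0.05\\0.05&0.45\end{pmatrix}.
\]
Table~\ref{tab:run} follows one run.
With $\epsilon=0.1$, \eqref{eq:claim} promises a mass of at most $0.1$ after one iteration.
The mass is $0.18$ after the rows are centered and $0.144$ after the columns are centered too.
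So \eqref{eq:claim} fails whether an iteration means one step or a full pass.
By continuity it also fails for all nearby tables and weights, so a restriction to generic $w$ does not help.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
& Input & After the row step & After the column step\\
\toprule
Table &
$\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ &
$\begin{pmatrix}-0.1&0.9\\-0.9&0.1\end{pmatrix}$ &
$\begin{pmatrix}0.08&0.72\\-0.72&-0.08\end{pmatrix}$\\[10pt]
Row means & $(0.1,\,-0.1)$ & $(0,\,0)$ & $(0.144,\,-0.144)$\\
Column means & $(-0.1,\,0.1)$ & $(-0.18,\,0.18)$ & $(0,\,0)$\\
Unpurified mass & $0.2$ & $0.18$ & $0.144$
\end{tabular}
\caption{A counterexample to \eqref{eq:claim}. A full pass removes only $28\%$ of the mass.}
\label{tab:run}
\end{table}

\subsection{Signed Mass}

Give each row its weighted sum, and give each column \emph{minus} its weighted sum.
These signed masses total zero, because every cell is counted once with each sign.
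Centering a row hands its signed mass to the columns in proportion to the weights, and centering a column hands it back to the rows.
The absolute mass therefore never grows, and it shrinks whenever opposite signs arrive at the same place.
Correlation can delay such meetings, as in Table~\ref{tab:run}, but cannot prevent them.
Our convergence proof is this paragraph written in symbols.

\subsection{Contributions}

This paper does three things:
\begin{itemize}
\item It refutes \eqref{eq:claim}, along with every iteration bound that depends only on $M^0/\epsilon$ and the size of the table (Proposition~\ref{prop:slow}).
\item It proves the $\mathcal{O}(\log M^0-\log\epsilon)$ iteration bound announced in \citep{lengerich}, with a constant depending on $w$, for all tables and all weights, empty cells included (Theorem~\ref{thm:main}). The only estimate used is the triangle inequality.
\item It computes the worst case of $M^t/M^0$ exactly, for every $w$ and $t$ (Theorem~\ref{thm:exact}).
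\end{itemize}

\section{Related Work}
\label{sec:related}

Mass-moving is backfitting \citep{buja} with categorical features, and hence a method of alternating projections \citep{vonneumann,halperin}.
Its geometric convergence for fixed $w$ is therefore classical, and we claim no novelty for that fact.
The shortest earlier proof we know splits the table orthogonally into pure and additive parts, obtains a contraction of the additive part from Pythagoras' theorem and compactness, and returns to $M^t$ by equivalence of norms (see Section~\ref{sec:proof:tensor}).
Liu et al.\ \citep{liu} quantify the same alternating centering through a singular value decomposition, and they illustrate it with the $2\times2$ weights that we use in Proposition~\ref{prop:slow}.

Connections to Markov chains are also known.
Diaconis, Khare and Saloff-Coste \citep{diaconis} relate alternating projections to the Gibbs sampler, and Papaspiliopoulos, Roberts and Zanella \citep{prz} express convergence rates for crossed effects through a chain that alternates between rows and columns.
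Two works are closest to our argument.
Xia \citep{xia} proves convergence of backfitting by treating the smoothers as transition matrices and applying the Perron--Frobenius theorem.
Ghosh, Hastie and Owen \citep{ghosh} bound the $\ell_1$ norm of centered backfitting matrices for two crossed random effects, under a random model for the observed cells.

Our two tools are standard in the theory of Markov chains: Doeblin's subtraction of a common part from a transition matrix, and Dobrushin's contraction coefficient \citep{doeblin,dobrushin,seneta}.
We prove what we need of both.
The attempted proof in \citep{lengerich} also subtracts constants against a sum that vanishes.
The simplification here is to put rows and columns into one signed vector whose $\ell_1$ norm is $M^t$ itself.
The proof then needs no inner product, eigenvalue, compactness argument, change of norm or preliminary centering, and it never refers to the limit.
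We are not aware of an earlier correction of \eqref{eq:claim} or of an earlier statement of the exact worst case.

\section{Mass-Moving}
\label{sec:setup}

Let $\Omega_a$ and $\Omega_b$ be disjoint finite sets of rows $i$ and columns $j$.
Let $w_{i,j}\ge0$ sum to one, with marginals $w_{i,\cdot}$ and $w_{\cdot,j}$.
Rows and columns of total weight zero affect no weighted sum, so we discard them; individual cells may still have weight zero.
For the table $T^t$ obtained from $T^0=T$ after $t$ steps, put
\begin{equation}
r_i^t=\sum_j w_{i,j}T^t[i,j],\qquad
c_j^t=\sum_i w_{i,j}T^t[i,j],\qquad
M^t=\sum_i\abs{r_i^t}+\sum_j\abs{c_j^t}.
\label{eq:mass}
\end{equation}
A \emph{row step} subtracts the mean $r_i^t/w_{i,\cdot}$ from each row $i$ and adds it to the main effect of $i$.
A \emph{column step} does the same with the means $c_j^t/w_{\cdot,j}$.
The steps alternate, starting with rows, and a \emph{pass} is a row step followed by a column step.
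A table is \emph{pure} if its mass is zero.

These are the conventions of the prose and the proofs in \citep{lengerich}.
The displayed definitions there omit the division by the marginals.
Section~\ref{sec:conventions} shows that the counterexample and the corrected bound also hold under that literal reading.

\section{Convergence and Correctness}
\label{sec:results}

All proofs are in Appendix~\ref{sec:analysis}.
First, the example of Section~\ref{sec:example} can be made arbitrarily slow:

\begin{proposition}
\label{prop:slow}
Let $0<\rho<1$ and
\[
w=\frac14\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},\qquad
T=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Then $M^0=1-\rho$, and $M^t=\frac{1+\rho}{2}\rho^{t-1}M^0\ge\rho^tM^0$ for all $t\ge1$.
\end{proposition}

\noindent
The time needed to halve the mass tends to infinity as $\rho\to1$.
A correct version of \eqref{eq:claim} must therefore depend on $w$, and one constant factor is enough:

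\begin{theorem}
\label{thm:main}
For any $w$ there is an even integer $h\ge2$ such that, for any $T$, the mass $M^t$ is non-increasing and, for any $0<\epsilon<M^0$,
\begin{equation}
M^t\le\epsilon\qquad\text{for all } t\ge h\left\lceil\log_2(M^0/\epsilon)\right\rceil.
\label{eq:main}
\end{equation}
\end{theorem}

\noindent
For $\epsilon\ge M^0$ no step is needed.
The theorem implies that the algorithm computes the intended object:

\begin{corollary}
\label{cor:correct}
The main effects converge, and $T^t$ converges to a pure table $T^\infty$.
On the cells of positive weight, $T^\infty$ is the only pure table that differs from $T$ by a sum of main effects; that is, it is the fANOVA interaction.
For even $t$,
\[
\sum_{i,j}w_{i,j}\abs{T^t[i,j]-T^\infty[i,j]}\le 2hM^t.
\]
\end{corollary}

\subsection{The Exact Rate}
\label{sec:exact}

Form a graph on $V=\Omega_a\cup\Omega_b$ by joining $i$ to $j$ when $w_{i,j}>0$, and write $x\sim y$ when $x$ and $y$ lie in the same connected component.
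Define $V\times V$ matrices $R$ and $C$ by
\begin{equation}
R(i,j)=\frac{w_{i,j}}{w_{i,\cdot}},\quad R(j,j)=1,\qquad\qquad
C(j,i)=\frac{w_{i,j}}{w_{\cdot,j}},\quad C(i,i)=1,
\label{eq:RC}
\end{equation}
with all other entries zero.
Both are stochastic: their entries are nonnegative and their rows sum to one.
Let $P_t=RCRC\cdots$, with $t$ factors.

\begin{theorem}
\label{thm:exact}
For any $w$ and $t\ge0$,
\begin{equation}
\max_{T:\,M^0>0}\frac{M^t}{M^0}=d(t),\qquad\text{where}\quad
d(t)=\max_{x\sim y}\tfrac12\norm{P_t(x,\cdot)-P_t(y,\cdot)}_1 .
\end{equation}
\end{theorem}

\noindent
In the worst case, then, purification is exactly as slow as the mixing of a random walk between rows and columns.
This determines the best even constant in Theorem~\ref{thm:main}, and the range of validity of the original claim:

\begin{corollary}
\label{cor:half}
An even $h\ge2$ satisfies Theorem~\ref{thm:main} if and only if $d(h)\le\frac12$. Moreover,
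\begin{equation}
d(2)=\max_{j\sim j'}\frac12\sum_i\abs{\frac{w_{i,j}}{w_{\cdot,j}}-\frac{w_{i,j'}}{w_{\cdot,j'}}}.
\label{eq:d2}
\end{equation}
With iterations counted in passes, \eqref{eq:claim} holds for a given $w$ and all $T,\epsilon$ if and only if $d(2)\le\frac12$.
\end{corollary}

\noindent
Independent features have $d(2)=0$, so one pass is exact; this contains Theorem~1 of \citep{lengerich}.
The weights of Proposition~\ref{prop:slow} have $d(2)=\rho$.

\section{Discussion}

\subsection{Where the Factor of One Half Came From}

The proof of Theorem~2 in \citep{lengerich} is a chain of estimates ending in $M^{t+1}\le\frac12M^{t-1}$.
Every term in the fourth line of that chain has the weighted sum of the column means as a factor.
This is the overall mean of the table, which was normalized to zero.
The first four lines would thus give $M^{t+1}=0$ for every $w$, contrary to Proposition~\ref{prop:slow}.
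The later factor $\frac12$ reflects a true fact, namely that half of the signed mass is positive.
The rate, however, depends on how much of that half meets the negative half.

\subsection{Higher-Order Interactions}

The theorem of \citep{lengerich} is stated for matrices, with a remark that its proof extends to tensors.
For a tensor, a step centers all one-dimensional slices of positive weight along one axis, the axes are taken cyclically, and $M^t$ adds up the absolute weighted sums of all one-dimensional slices.
Our change of sign uses the fact that a cell lies in exactly two slices, so it does not apply here.
The classical projection argument does, and we include it for completeness:

\begin{proposition}
\label{prop:tensor}
For tensors of any order and any $w$, there is an integer $h$ such that \eqref{eq:main} holds for all $T$ and all $0<\epsilon<M^0$.
\end{proposition}

\section{Conclusions and Future Work}

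Mass-moving recovers the fANOVA at a geometric rate for every density, but no rate is common to all densities.
For pairwise interactions, both facts follow from viewing the algorithm as a transport of signed mass.
In practice, a fixed iteration budget is unsafe for strongly dependent features, and \eqref{eq:d2} gives a check that can be made before any model is fitted.
We leave open whether the exact worst case for tensors has an equally simple description.

\begin{thebibliography}{99}

\bibitem{buja}
A.~Buja, T.~Hastie, and R.~Tibshirani.
Linear smoothers and additive models.
\emph{Annals of Statistics}, 17(2):453--510, 1989.

\bibitem{diaconis}
P.~Diaconis, K.~Khare, and L.~Saloff-Coste.
Stochastic alternating projections.
\emph{Illinois Journal of Mathematics}, 54(3):963--979, 2010.

\bibitem{dobrushin}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains.~I.
\emph{Theory of Probability and Its Applications}, 1(1):65--80, 1956.

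\bibitem{doeblin}
W.~Doeblin.
Expos\'e de la th\'eorie des cha\^ines simples constantes de Markoff \`a un nombre fini d'\'etats.
\emph{Revue Math\'ematique de l'Union Interbalkanique}, 2:77--105, 1938.

\bibitem{ghosh}
S.~Ghosh, T.~Hastie, and A.~B. Owen.
Backfitting for large scale crossed random effects regressions.
arXiv:2007.10612, 2020.

\bibitem{halperin}
I.~Halperin.
The product of projection operators.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 23:96--99, 1962.

\bibitem{hooker}
G.~Hooker.
Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables.
\emph{Journal of Computational and Graphical Statistics}, 16(3):709--732, 2007.

\bibitem{lengerich}
B.~Lengerich, S.~Tan, C.-H. Chang, G.~Hooker, and R.~Caruana.
Purifying interaction effects with the functional ANOVA: An efficient algorithm for recovering identifiable additive models.
arXiv:1911.04974, 2019.

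\bibitem{liu}
L.~Liu, R.~Mehta, S.~Pal, and Z.~Harchaoui.
The benefits of balance: From information projections to variance reduction.
arXiv:2408.15065, 2024.

\bibitem{prz}
O.~Papaspiliopoulos, G.~O. Roberts, and G.~Zanella.
Scalable inference for crossed random effects models.
arXiv:1803.09460, 2018.

\bibitem{seneta}
E.~Seneta.
\emph{Non-negative Matrices and Markov Chains}.
Springer, second edition, 1981.

\bibitem{vonneumann}
J.~von Neumann.
\emph{Functional Operators, Volume II: The Geometry of Orthogonal Spaces}.
Princeton University Press, 1950.

\bibitem{xia}
Y.~Xia.
A note on the backfitting estimation of additive models.
arXiv:0903.3470, 2009.

\end{thebibliography}

\appendix

\section{Analysis}
\label{sec:analysis}

We follow the signed mass $q^t=(r^t,-c^t)$, a row vector indexed by $V$ with $\norm{q^t}_1=M^t$.
Sections~\ref{sec:proof:lemma} and~\ref{sec:proof:main} make up the entire proof of the main theorem.

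\begin{lemma}
\label{lem:transport}
The entries of $q^t$ sum to zero on each component.
A row step replaces $q^t$ by $q^tR$, and a column step replaces it by $q^tC$, with $R$ and $C$ as in \eqref{eq:RC}.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:transport}}
\label{sec:proof:lemma}

\begin{proof}
A cell of positive weight contributes $w_{i,j}T^t[i,j]$ to $q^t_i$ and its negative to $q^t_j$, and $i\sim j$.
This gives the first claim.
After a row step,
\[
r_i^{t+1}=0,\qquad
-c_j^{t+1}=-c_j^t+\sum_i r_i^t\,\frac{w_{i,j}}{w_{i,\cdot}},
\]
which says $q^{t+1}=q^tR$.
The column step is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof:main}

\begin{proof}
If $A$ is a nonnegative matrix whose rows all sum to $\alpha$, the triangle inequality gives
\begin{equation}
\norm{qA}_1\le\sum_{x,y}\abs{q_x}A(x,y)=\alpha\norm{q}_1.
\label{eq:triangle}
\end{equation}
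Taking $A=R$ and $A=C$ shows that $M^t$ is non-increasing.

Choose one element of $\Omega_a$ in each component, and let $o(x)$ be the one in the component of $x$.
Put $m=\abs{\Omega_a}$ and $K=(RC)^m$.
Then $\eta=\min_xK(x,o(x))$ is positive.
Indeed, the first factor $RC$ takes $x$ into $\Omega_a$, and $RC(i,i')>0$ whenever $i$ and $i'$ have a common neighbor, including when $i=i'$.
So the other $m-1$ factors can reach $o(x)$ and stay there.

Let $A$ be $K$ with $\eta$ subtracted from each entry $(x,o(x))$.
It is nonnegative with row sums $1-\eta$, and $q^tK=q^tA$ because $q^t$ sums to zero on each component.
For even $t$, Lemma~\ref{lem:transport} and \eqref{eq:triangle} give
\[
M^{t+2m}=\norm{q^tK}_1=\norm{q^tA}_1\le(1-\eta)M^t.
\]
Choose $k\ge1$ with $(1-\eta)^k\le\frac12$ and put $h=2mk$.
Then $M^t\le2^{-n}M^0$ for every integer $n\ge0$ and every $t\ge hn$, which gives \eqref{eq:main}.
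\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}

\begin{proof}
Initially $q=(u,-u,v,-v)$ with $u=v=(1-\rho)/4$.
By Lemma~\ref{lem:transport} this form persists: a row step sends $(u,v)$ to $(0,v+\rho u)$, and a column step sends it to $(u+\rho v,0)$.
The mass is $2(u+v)$.
The first step multiplies it by $(1+\rho)/2$, and each later step multiplies it by $\rho$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:correct}}

\begin{proof}
Let $w_*>0$ be the smallest row or column marginal.
The step from $s$ to $s+1$ changes each entry of the table and of the main effects by at most $M^s/w_*$, and it satisfies $\sum_{i,j}w_{i,j}\abs{T^{s+1}[i,j]-T^s[i,j]}\le M^s$.
For even $t$, Theorem~\ref{thm:main} applied to the input $T^t$ gives
\[
\sum_{s\ge t}M^s\le hM^t\left(1+\tfrac12+\tfrac14+\cdots\right)=2hM^t.
\]
This proves convergence and the error bound.
The limit is pure since $M^t\to0$, and $T-T^\infty$ is the sum of the limiting changes to the two main effects.
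Finally, suppose two pure tables differ by $D[i,j]=\alpha_i+\beta_j$ on the cells of positive weight.
Their difference is pure, so
\[
\sum_{i,j}w_{i,j}D[i,j]^2=\sum_i\alpha_i\sum_jw_{i,j}D[i,j]+\sum_j\beta_j\sum_iw_{i,j}D[i,j]=0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $e_x$ be the unit vector at $x$.
If $q^0$ is nonzero on a component, it has a positive entry $x$ and a negative entry $y$ there.
Subtract $\lambda(e_x-e_y)$ with $\lambda=\min(q^0_x,-q^0_y)$.
This preserves the zero sums, clears an entry, and lowers the $\ell_1$ norm by $2\lambda$.
Repeating, we obtain
\[
q^0=\sum_\ell\lambda_\ell(e_{x_\ell}-e_{y_\ell}),\qquad x_\ell\sim y_\ell,\quad\lambda_\ell>0,\quad\sum_\ell2\lambda_\ell=M^0.
\]
Hence $M^t=\norm{q^0P_t}_1\le\sum_\ell2\lambda_\ell\,d(t)=d(t)M^0$.

Every component has at least two vertices, so $d(t)$ is attained by distinct $x\sim y$.
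Take a simple path from $x$ to $y$.
Set $T[i,j]=1/w_{i,j}$ if the path steps from $i$ to $j$, set $T[i,j]=-1/w_{i,j}$ if it steps from $j$ to $i$, and set $T[i,j]=0$ otherwise.
A step from $z$ to $z'$ contributes $e_z-e_{z'}$ to $q^0$, so $q^0=e_x-e_y$.
Thus $M^0=2$ and $M^t=2d(t)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:half}}

\begin{proof}
If $h$ is even and $d(h)\le\frac12$, applying Theorem~\ref{thm:exact} at times $0,h,2h,\dots$ gives $M^{hn}\le2^{-n}M^0$, and \eqref{eq:main} follows by monotonicity.
Conversely, \eqref{eq:main} with $\epsilon=M^0/2$ gives $M^h\le M^0/2$ for every $T$, so $d(h)\le\frac12$.
Since the number of passes is an integer, \eqref{eq:claim} counted in passes is the case $h=2$.

For \eqref{eq:d2}, note that $P_2(j,\cdot)=C(j,\cdot)$ for a column $j$, while $P_2(i,\cdot)$ is a convex combination of the vectors $C(j,\cdot)$ with $j\sim i$.
By convexity of the norm, the maximum defining $d(2)$ is attained at a pair of columns.
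\end{proof}

\subsection{Proof of Proposition~\ref{prop:tensor}}
\label{sec:proof:tensor}

This is the standard finite-dimensional proof of the theorem of von Neumann and Halperin \citep{vonneumann,halperin}.

\begin{proof}
Let $k$ be the order, so that a pass has $k$ steps.
Restrict to the cells of positive weight, with inner product $\langle S,T\rangle=\sum_zw_zS[z]T[z]$.
Let $U$ be the span of the indicators of the one-dimensional slices.
Then $U^\perp$ is the space of pure tensors.
Write $T^t=T^*+E^t$ with $T^*\in U^\perp$ and $E^t\in U$.
Each step is an orthogonal projection which fixes $U^\perp$ pointwise and preserves $U$, so it acts on $E^t$ alone.

An orthogonal projection strictly shortens every vector that it moves.
If a pass preserves the length of $E\in U$, then no step moves $E$, so $E\in U\cap U^\perp=\{0\}$.
By compactness of the unit sphere, a pass has operator norm $\gamma<1$ on $U$.
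The mass of $T^t$ equals that of $E^t$, and mass is a norm on $U$.
Equivalence of norms gives $L\ge1$, depending only on $w$, with $M^t\le L\gamma^{\lfloor t/k\rfloor}M^0$.
Take $h=ks$, where $s\ge1$ and $L\gamma^s\le\frac12$.
For $n\ge1$ and $t\ge hn$ we get $M^t\le L\gamma^{sn}M^0\le2^{-n}M^0$.
\end{proof}

\subsection{The Unnormalized Conventions}
\label{sec:conventions}

Read literally, the displayed definitions of \citep{lengerich} differ from Section~\ref{sec:setup} in two ways.
Either change, or both, may be made.

\paragraph{The update.}
Suppose a step subtracts $r_i^t$ or $c_j^t$ without dividing by the marginal.
Lemma~\ref{lem:transport} then holds with
\[
R(i,j)=C(j,i)=w_{i,j},\qquad R(i,i)=1-w_{i,\cdot},\qquad C(j,j)=1-w_{\cdot,j},\qquad R(j,j)=C(i,i)=1.
\]
These matrices are stochastic and are positive wherever those in \eqref{eq:RC} are.
The proofs of Theorems~\ref{thm:main} and~\ref{thm:exact} apply to them unchanged.
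In Proposition~\ref{prop:slow}, a row step now sends $(u,v)$ to $(u/2,\,v+\rho u/2)$, and a column step is symmetric.
Both coordinates stay nonnegative, so each step retains at least a fraction $(1+\rho)/2$ of the mass.
Thus $M^t\ge\rho^tM^0$ still holds.

\paragraph{The mass.}
Suppose progress is measured by $\widetilde M^t=\sum_{i,j}w_{i,j}\big(\abs{r_i^t}+\abs{c_j^t}\big)$.
In Proposition~\ref{prop:slow} all marginals equal $\frac12$, so $\widetilde M^t=M^t/2$ and the counterexample is unaffected.
In general $w_*M^t\le\widetilde M^t\le M^t$, with $w_*$ the smallest marginal.
Put $\tilde h=h\big(1+\lceil\log_2(1/w_*)\rceil\big)$.
For $n\ge1$ and $t\ge\tilde hn$,
\[
\widetilde M^t\le M^t\le(w_*/2)^nM^0\le2^{-n}\widetilde M^0.
\]
So \eqref{eq:main} holds for $\widetilde M^t$ with $\tilde h$ in place of $h$.

\end{document}
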